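# Non-quadratic Costs and Spurious Time Variation in Finite-horizon Linear Quadratic Gaussian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost identification in linear quadratic Gaussian games with a contracting closed loop, when the true state costs deviate slightly from quadratic in a bounded workspace. Let $\sigma$ be the noise level and $\rho$ the closed-loop spectral radius. For generic stationary games with at least two players, we prove that the Nash policy amplifies the deviation, in the worst case, by

$$\exp\Big((1+o(1))\,\frac{\log^2(1/\sigma)}{2\log(1/\rho)}\Big).$$

This holds in every $C^k$ norm, for horizons from $\log(1/\sigma)/\log(1/\rho)$ to $o(\log^2(1/\sigma))$. If a dominant eigenvalue is real, a deviation of the reciprocal size can imitate time-varying costs. On a fixed initial window, the players then display the gains of any prescribed state weights in a fixed neighborhood of the true constant ones. We also give a moment estimator whose sensitivity is polynomial in $1/\sigma$ for horizons up to $1/\sigma$. It requires that the weights be identifiable in the model and that the policy stay $C^2$-close to the model's policy.

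**Index Terms:** Game theory; Identification; Sensitivity analysis; Stochastic control.

## I. Introduction

Drivers and robots do not have exactly quadratic costs. Linear quadratic Gaussian (LQG) games [1] enter multi-robot planning as local models, obtained by expanding the costs around a nominal trajectory [2]. Costs are identified from demonstrations with the same models. When the identified weights change over time, one would like to conclude that the agent's priorities have changed. This inference presumes that a small modeling error has a small effect on the observed equilibrium.

For exactly quadratic costs, the inverse problem is well developed. The costs that support a stationary Nash policy are described in [3], [4]. Ren and Kamgarpour [5] treat time-varying costs with linear terms on a finite horizon. They regress inputs on states, recover the costs from the fitted policy, and bound the sampling error. Their subsequent work [6] covers constraints and transfer to nearby dynamics. In both papers, the true and the identified costs are quadratic.

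Beyond the quadratic class, feedback equilibria are harder to control. Laine et al. [7] observe that the equilibrium conditions at one stage involve ever higher derivatives of later policies. They bound one source of error of the quadratic approximation in terms of the curvature of those policies, and note that a full bound may be impossible. The same hierarchy of derivatives appears in time-consistent planning [8], [9]. In continuous time, the Hamilton–Jacobi system of a deterministic game can be ill-posed [10]. In contrast, equilibria of generic finite-state games are stable under payoff perturbations [11].

Process noise smooths the cost-to-go, so an LQG game tolerates some modeling error. To our knowledge, the size of this tolerance has not been determined. Our contributions are as follows.

- For time-varying games with a contracting closed loop, we give a size below which a non-quadratic error leaves a unique equilibrium close to that of the model (Theorem 1).
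- For generic stationary games with $N\ge2$ players, we prove a matching lower bound on the sensitivity (Theorem 2). For a fixed horizon $T$ and uniformly bounded errors, it is of order $\sigma^{-T}$. For the longer horizons in the abstract, it exceeds every power of $1/\sigma$. For one player, it is $\mathcal O(T/\sigma)$.
- In generic stationary games with a real closed-loop eigenvalue, we show that an error smaller than every power of $\sigma$ can reproduce, on an initial window, the gains of any nearby time-varying state weights (Theorem 3).
- For identifiable weights and policies $C^2$-close to the model's, we give a finite-sample bound for an estimator that is not misled by these errors (Theorem 4).

*Notations:* We write $[a]=\{1,\dots,a\}$, $[a]^-=\{0,\dots,a-1\}$ and $\mathrm i=\sqrt{-1}$. Euclidean and operator norms are denoted by $|\cdot|$. The $C^k$ norm is the largest supremum of a derivative of order at most $k$. Positive constants $c,C$ may change from line to line. They may depend on the dimensions and on the data fixed in each statement, but never on $\sigma$ or $T$.

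## II. Problem Formulation

The *model* is the LQG game in which player $i\in[N]$ minimizes

$$\mathbb E\sum_{t=0}^{T-1}\Big(x_{t+1}^\top Q^i_{t+1}x_{t+1}+l^{i\top}_{t+1}x_{t+1}+u^{i\top}_tR^i_tu^i_t\Big)\tag{1}$$

subject to

$$x_{t+1}=A_tx_t+B_tu_t+\sigma w_t,\qquad x_0=\bar x_0+\sigma w_{-1}.\tag{2}$$

Here $x_t\in\mathbb R^{n_x}$, the vector $u_t$ stacks the inputs $u^i_t\in\mathbb R^{n_u}$, and $B_t=[B^1_t\ \cdots\ B^N_t]$. The weights are symmetric, and the $w_t\sim\mathcal N(0,\Sigma_t)$ are independent.

Let $\gamma^*$ be the affine feedback Nash policy given by the coupled Riccati recursion [1], and let $\bar x_t$ be its noise-free trajectory. We use the centered state $z_t=x_t-\bar x_t$ and write

$$\gamma^*_t(z)=\bar u_t-K_tz,\qquad F_t=A_t-B_tK_t.$$

Player $i$'s cost-to-go $Z^i_t(x)$, including the state cost at time $t$, is quadratic with Hessian $2P^i_t$. Let $\Phi_t$ have blocks

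$$(\Phi_t)_{ij}=\mathbf 1_{i=j}R^i_t+B^{i\top}_tP^i_{t+1}B^j_t.$$

**Assumption 1.** The data in (1)–(2), and $\bar x_t,\bar u_t,K_t,P^i_t,\nabla Z^i_t(\bar x_t),\Sigma_t^{\pm1},\Phi_t^{-1}$, have norm at most $b$. Moreover, $(\Phi_t)_{ii}\succeq I/b$ and $|F_t|\le\rho$ for some $\rho\in(0,1)$.

The *workspace* is $\mathcal X=\{z:|z|<1\}$, where the unit radius is a choice of scale. In the *true game*, player $i$ pays an additional cost $g^i_t(z_t)$ at each $t\in[T]$ for which $z_0,\dots,z_t\in\mathcal X$. After an exit from $\mathcal X$, the game coincides with the model and the players follow $\gamma^*$. This convention keeps the modeling error local. Lemma 5 below shows that an exit is exponentially unlikely.

**Definition 1.** An *equilibrium* is a measurable feedback policy $\gamma$ whose inputs, at every time and state, form a Nash equilibrium of the one-stage game with continuation $\gamma$. Deviations range over all of $\mathbb R^{n_u}$. We write $v_t=\gamma_t-\gamma_t^*$ for the policy error on $\mathcal X$ before exit.

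**Problem 1.** Determine how small $g$ must be for the true game to have an equilibrium close to $\gamma^*$.

### A. Backward recursion for the modeling error

Suppose that player $i$'s expected continuation cost exceeds that of the model by $f^i(y)$, where $y$ is the mean of $z_{t+1}$. Put $u=\gamma^*_t(z)+v$. By the first-order conditions of the model, her one-stage cost exceeds its model equilibrium value by

$$[E_t(z)v]_i+v^{i\top}R^i_tv^i+(B_tv)^\top P^i_{t+1}B_tv+f^i(F_tz+B_tv).\tag{3}$$

The $N\times Nn_u$ matrix $E_t(z)$ records how each player is affected by the inputs of the others. Its diagonal blocks vanish, and

$$[E_t(z)]_{ij}=\nabla Z^i_{t+1}(\bar x_{t+1}+F_tz)^\top B^j_t,\qquad j\ne i.$$

With $\mathcal D_tf=(B_t^{i\top}\nabla f^i)_{i\in[N]}$, the first-order conditions of (3) are

$$2\Phi_tv+(\mathcal D_tf)(F_tz+B_tv)=0.\tag{4}$$

Let $(\mathcal B_tf)(z)\in\mathbb R^N$ be the equilibrium value of (3). Define

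$$\mathcal G_tW(y)=\mathbb E\,W(y+\sigma w_t),\qquad \mathcal S_tW=\mathcal G_t(\mathbf 1_{\mathcal X}W).$$

Backward induction in the true game reads

$$f_t=\mathcal S_t(\mathcal B_{t+1}f_{t+1}+g_{t+1}),\qquad \mathcal B_Tf_T:=0.\tag{5}$$

We omit time indices where possible. The linearizations of $v$ and $\mathcal Bf$ at $f=0$ are

$$\mathcal Vf(z)=-\tfrac12\Phi^{-1}(\mathcal Df)(Fz),\qquad \mathcal Lf(z)=f(Fz)+E(z)\mathcal Vf(z).\tag{6}$$

For one player, $E=0$, which is the envelope theorem. In a game, $\mathcal L$ differentiates the error once at every stage.

### B. Propagation estimates

Fix $\bar\rho\in(\rho,1)$ and numbers $\rho/\bar\rho=\beta_0<\beta_1<\beta_2<\beta_3<1$. For $h\in(0,1]$, define the complex tube

$$\mathcal T_h=\{z\in\mathbb C^{n_x}:|\mathrm{Re}\,z|<1,\ |\mathrm{Im}\,z|<h\}.$$

Let $\mathcal F_h$ consist of the bounded continuous $f:\mathbb R^{n_x}\to\mathbb R^N$ whose restriction to $\beta_2\mathcal X$ has a bounded holomorphic extension to $\beta_2\mathcal T_h$. Put

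$$\|f\|_h=\sup_{\mathbb R^{n_x}\cup\beta_2\mathcal T_h}|f|,\qquad [f]_h=\|f\|_h+\sup_{\beta_1\mathcal T_h}\big(|Df|+|D^2f|\big).$$

Cauchy's estimates give $|D^kf|\le C_kh^{-k}\|f\|_h$ on $\beta_1\mathcal T_h$.

The next three lemmas hold under Assumption 1, for suitable constants $h_*\in(0,\bar\rho)$ and $c_0,c_1>0$, and for all $\sigma,h\le h_*$. They are proved in Appendix A.

**Lemma 1.**

(a) If $W$ is measurable, then $\|\mathcal SW\|_\sigma\le C\sup_{\mathcal X}|W|$.

(b) If $W$ is holomorphic on $\mathcal T_h$, then $\|\mathcal SW\|_h\le C\sup_{\mathcal T_h}|W|$.

(c) If a measurable $W$ vanishes on $\beta_3\mathcal X$ and $|W(x)|\le e^{|x|}$ on $\mathbb R^{n_x}$, then $|\mathcal GW|\le Ce^{-c/\sigma^2}$ on $\beta_2\mathcal T_{h_*}$.

**Lemma 2.** If $[f]_h\le c_0$, the game (3) has exactly one Nash equilibrium $v(z)$ for each $z\in\mathcal X$, and

$$\sup_{\mathcal X}|D^kv|\le C\sup_{\beta_1\mathcal X}|D^{k+1}f|,\qquad k=0,1,2.\tag{7}$$

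Both $v$ and $\mathcal Bf$ extend holomorphically to $\mathcal T_{h/\bar\rho}$. If also $[\tilde f]_h\le c_0$, then on that tube

$$|\mathcal Bf-\mathcal B\tilde f|\le Ch^{-1}\|f-\tilde f\|_h,\qquad |v-\mathcal Vf|+|\mathcal Bf-\mathcal Lf|\le C[f]_h^2.\tag{8}$$

Lemmas 1(b) and 2 yield a constant $C_1\ge1$ such that

$$\|\mathcal S\mathcal Bf-\mathcal S\mathcal B\tilde f\|_{\min\{h_*,h/\bar\rho\}}\le C_1h^{-1}\|f-\tilde f\|_h.\tag{9}$$

Thus each backward step amplifies an error by about $1/h$, but also widens its tube.

**Lemma 3.** Choose $h_\tau\in(0,h_*]$ for $\tau\in[T]^-$, and put $h_{t,\tau}=\min\{h_*,\bar\rho^{\,t-\tau}h_\tau\}$ for $t\le\tau$. Let $\bar f_t$ satisfy $[\bar f_t]_{h_{t,\tau}}\le c_0/2$ for all $\tau\ge t$. Suppose that its residuals in (5),

$$r_\tau=\mathcal S_\tau(\mathcal B_{\tau+1}\bar f_{\tau+1}+g_{\tau+1})-\bar f_\tau,$$

belong to $\mathcal F_{h_\tau}$. Define

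$$\epsilon_{t,\tau}=\|r_\tau\|_{h_\tau}\prod_{q=t+1}^{\tau}\frac{C_1}{h_{q,\tau}}.$$

If $\sum_{\tau\ge t}\epsilon_{t,\tau}h_{t,\tau}^{-2}\le c_1$ for every $t$, then the true game has a unique equilibrium, and

$$f_t=\bar f_t+\sum_{\tau\ge t}d_{t,\tau},\qquad \|d_{t,\tau}\|_{h_{t,\tau}}\le\epsilon_{t,\tau}.$$

Moreover, $[f_t]_h\le c_0$ for $h=\min_\tau h_\tau$.

## III. Sensitivity of the Nash equilibrium to non-quadratic costs

Both bounds in this section are expressed through

$$\Gamma_T(\rho,h)=\prod_{j=0}^{T-1}\max\{1,\rho^j/h\}.$$

### A. Upper bound

**Theorem 1.** Let Assumption 1 hold, and let $\bar\rho\in(\rho,1)$ and $\sigma\le h\le h_*$. Suppose that either

- $h=\sigma$, and every $g_t$ is measurable with $|g_t|\le\epsilon$ on $\mathcal X$; or
- every $g_t$ is holomorphic with $|g_t|\le\epsilon$ on $\mathcal T_h$.

There is a constant $C$ such that, if $C^T\Gamma_T(\bar\rho,h)\,\epsilon\le h$, the true game has a unique equilibrium, and

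$$\max_t\sup_{\mathcal X}|D^kv_t|\le C^T\,\Gamma_T(\bar\rho,h)\,\epsilon\,h^{-k},\qquad k=0,1,2.$$

The relevant length is therefore the larger of the noise level and the scale on which the modeling error varies. For an error analytic on a tube of fixed width, the bound does not deteriorate as $\sigma\to0$.

*Proof.* Apply Lemma 3 with $\bar f_t=0$ and $h_\tau=h$. Lemma 1 gives $\|r_\tau\|_h\le C\epsilon$. Since $1/h_{t,\tau}\le h_*^{-1}\max\{1,\bar\rho^{\,\tau-t}/h\}$, we have

$$\sum_{\tau\ge t}\epsilon_{t,\tau}/h_{t,\tau}\le C^T\Gamma_T(\bar\rho,h)\,\epsilon.$$

Also $h_{t,\tau}\ge h$. Hence the hypothesis of Lemma 3 holds when the constant in the theorem is large enough. Cauchy's estimates bound $|D^{k+1}f_t|$ on $\beta_1\mathcal X$ by $C^T\Gamma_T(\bar\rho,h)\epsilon h^{-k}$, and (7) completes the proof. ∎

### B. Matching lower bound

We call the model *stationary* if it has the following properties. The dynamics, noise covariance and running costs are constant. The terminal costs are the cost-to-go functions of a stationary solution of the Riccati recursion. Finally, $\bar x_0$ is the fixed point of its closed loop. Then $K,F,P^i,\Phi$ and $E$ do not depend on time.

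For $\xi\in\mathbb C^{n_x}$, define the $N\times N$ matrix

$$H(z,\xi)=-\tfrac12E(z)\Phi^{-1}\operatorname{diag}(B^{1\top}\xi,\dots,B^{N\top}\xi).$$

**Assumption 2.** The model is stationary and $F$ is invertible. There are $\lambda\in\mathbb C$ and a unit vector $\xi$ with $F^\top\xi=\lambda\xi$ and $\det H(0,\xi)\ne0$. If $\lambda$ is real, $\xi$ is taken to be real.

**Proposition 1.** Let $N\ge2$. For Lebesgue-almost every $(A,B,Q,l,R)$, every stationary solution with invertible $\Phi$ and stable $F$ has simple nonzero closed-loop eigenvalues, and each of them satisfies Assumption 2.

The proof is in Appendix C. When $F$ has simple eigenvalues, a real change of coordinates makes $|F|$ equal to its spectral radius. We use such coordinates to define the workspace. Thus the case $|\lambda|=\rho$ is generic among stable stationary games.

Define the condition number

$$\kappa_k(\sigma,T)=\limsup_{\epsilon\downarrow0}\ \frac1\epsilon\sup\Big\{\max_t\sup_{\mathcal X}|v_t|\ :\ \max_t\|g_t\|_{C^k(\mathcal X)}\le\epsilon\Big\}.$$

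**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $k\ge0$ and $\bar\rho\in(\rho,1)$. For all sufficiently small $\sigma$ and all $T\ge1$,

$$c^T\sigma^k\,\Gamma_T(|\lambda|,\sigma)\ \le\ \kappa_k(\sigma,T)\ \le\ C^T\,\Gamma_T(\bar\rho,\sigma).\tag{10}$$

In particular, $\kappa_0$ is of order $\sigma^{-T}$ for fixed $T$. If $|\lambda|=\rho$, $L=\log(1/\sigma)\to\infty$ and $L/\log(1/\rho)\le T=o(L^2)$, then

$$\log\kappa_k(\sigma,T)=(1+o(1))\,\frac{L^2}{2\log(1/\rho)}.\tag{11}$$

The mechanism is as follows. Noise removes oscillations of frequency well above $1/\sigma$. Each backward step multiplies a surviving oscillation by its frequency, and then lowers that frequency by the factor $\rho$. The product of these gains is $\Gamma_T$. Such log-squared growth is familiar from the pantograph equation [12]. For $N=1$, (6) and Lemma 1(a) give $\kappa_0\le CT/\sigma$, so the effect is strategic.

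To make this precise, we follow waves $a(z)e_\omega(z)$, where $e_\omega(z)=\exp(\omega\xi^\top z)$. The amplitudes lie in the Banach space $\mathfrak A$ of entire $\mathbb C^N$-valued functions with

$$\|a\|=\sum_{d\ge0}|D^da(0)|<\infty.$$

Polynomials are dense in $\mathfrak A$, and $|a(z)|\le\|a\|e^{|z|}$. Let $J_da$ be the Taylor polynomial of degree $d$ at zero, and let $\mathcal Ka(z)=H(z,\xi)a(Fz)$. The next lemma is proved in Appendix B.

**Lemma 4.** Under Assumptions 1 and 2, the following hold.

(a) On $\mathfrak A$, the operator $\mathcal L$ is bounded and $\mathcal K$ is compact. For $0<|\omega|\le1/\sigma$,

$$\mathcal G(ae_\omega)=\mu_\omega(G_\omega a)e_\omega,\qquad \mathcal L\mathcal G(ae_\omega)=\omega\mu_\omega(\mathcal K_\omega a)e_{\lambda\omega},\tag{12}$$

where $\mu_\omega=\exp(\sigma^2\omega^2\xi^\top\Sigma\xi/2)$, $\|G_\omega-I\|\le C\sigma$ and $\mathcal K_\omega=(\mathcal K+\omega^{-1}\mathcal L)G_\omega$.

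(b) Let $\vartheta>0$ differ from the modulus of every eigenvalue of $\mathcal K$. Let $\Pi$ be the spectral projection onto the finite-dimensional space $\mathfrak E$ associated with the eigenvalues of modulus above $\vartheta$. There is an equivalent norm $\|\cdot\|_*$ with the following property. For each $\alpha\in(0,1]$ there is $\Omega\ge1$ such that, whenever $\Omega\le|\omega|\le1/\sigma$, the operator $\mathcal K_\omega$ preserves the cone

$$\mathcal C_\alpha=\{a:\|(I-\Pi)a\|_*\le\alpha\|\Pi a\|_*\},$$

and $\|\Pi\mathcal K_\omega a\|_*\ge\vartheta\|\Pi a\|_*$ on this cone.

(c) One can choose $\vartheta$ so that $\mathfrak E\ne\{0\}$ and $a\mapsto a(0)$ is injective on $\mathfrak E$.

(d) For any $d$, one can instead choose $\vartheta$ so that $J_d=J_d\Pi$.

*Proof of Theorem 2.* The upper bound is Theorem 1 with $h=\sigma$. We prove the lower bound in three steps.

*Step 1: a complex frequency.* Choose $\vartheta$ as in Lemma 4(c), and $\alpha$ so small that $|a(0)|\ge c\|a\|$ on $\mathcal C_\alpha$. The cone has nonempty interior, so it contains a nonzero polynomial $a_*$.

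Put $\omega_j=\lambda^j/\sigma$, and let $s\le T$ be the largest integer with $|\omega_{s-1}|\ge\Omega$. For small $\sigma$, we have $1\le s\le C\log(1/\sigma)$. Define

$$\mathcal RW=\big(\mathcal V\mathcal G(\mathcal L\mathcal G)^{s-1}W\big)(0).$$

By Lemma 4, $(\mathcal L\mathcal G)^{s-1}(a_*e_{\omega_0})=ae_\omega$, where $\omega=\omega_{s-1}$, $a\in\mathcal C_\alpha$ and $\|a\|\ge c^s\prod_{j<s-1}|\omega_j|$. Hence

$$\mathcal R(a_*e_{\omega_0})=-\tfrac12\mu_\omega\Phi^{-1}\big[\omega\operatorname{diag}(B^{i\top}\xi)(G_\omega a)(0)+(\mathcal DG_\omega a)(0)\big].$$

The block-diagonal matrix is injective because $H(0,\xi)$ is invertible. If $\Omega$ was chosen large enough, the first term dominates. Therefore

$$|\mathcal R(a_*e_{\omega_0})|\ge c^s\prod_{j<s}|\omega_j|.\tag{13}$$

*Step 2: a bounded real perturbation.* The wave in Step 1 can be exponentially large on $\mathcal X$. We transfer (13) to an oscillating wave by using analyticity in the frequency, in the spirit of Herman's method [13]. For $\zeta\in\mathbb C^{n_x}$,

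$$\mathcal R(a_*e^{\zeta^\top z})=\pi(\zeta)\exp\Big(\frac{\sigma^2}2\sum_{j<s}\zeta^\top F^j\Sigma F^{j\top}\zeta\Big),$$

where $\pi$ is a polynomial of degree at most $\deg a_*+2s$. Indeed, by (22) in Appendix B, smoothing does not increase the joint degree of the amplitude in $(z,\zeta)$. The operators $\mathcal L$ and $\mathcal V$ increase it by at most two. For $|\zeta|\le\sqrt{n_x}/\sigma$, the modulus of the exponential factor lies between $c$ and $C$.

By the Bernstein–Walsh inequality, a univariate polynomial of degree $d$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^d$ on the unit disc. Apply this in each coordinate to $q\mapsto\pi(\mathrm iq/\sigma)$. We obtain a real $q\in[-1,1]^{n_x}$ with

$$|\pi(\mathrm iq/\sigma)|\ge c^s|\pi(\xi/\sigma)|.$$

Let $g$ be the real or the imaginary part of $a_*e^{\mathrm iq^\top z/\sigma}$, whichever gives the larger $|\mathcal Rg|$. Then $\mathcal Rg$ satisfies the lower bound (13), and $\|g\|_{C^k(\mathcal X)}\le C\sigma^{-k}$.

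*Step 3: the true game.* Use the error $\epsilon g$ at time $s$ only. For fixed $\sigma$ and $T$, Lemma 1(a) and (8) give

$$v_0(0)=\epsilon\big(\mathcal V\mathcal S(\mathcal L\mathcal S)^{s-1}g\big)(0)+\mathcal O(\epsilon^2).$$

By (6) and (22), each step multiplies the $\mathfrak A$-norm of the amplitude by at most $C/\sigma$. Thus $|(\mathcal L\mathcal G)^jg(x)|\le C(C/\sigma)^je^{|x|}$ for real $x$. The operators $\mathcal L\mathcal S$ and $\mathcal V\mathcal S$ have norm at most $C/\sigma$ on bounded functions on $\mathcal X$.

Replace $\mathcal S$ by $\mathcal G$ one factor at a time, starting from the right. By Lemma 1(c), the coefficient of $\epsilon$ differs from $\mathcal Rg$ by at most $s(C/\sigma)^se^{-c/\sigma^2}$. For small $\sigma$, this is less than half of the lower bound on $|\mathcal Rg|$. The factors of $\Gamma_T(|\lambda|,\sigma)$ with $j\ge s$ are at most $\Omega$, so (10) follows.

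Finally, for $r\in(0,1)$,

$$\sum_{j\ge0}\big(L-j\log(1/r)\big)_+=\frac{L^2}{2\log(1/r)}+\mathcal O(L).$$

Take logarithms in (10), let $\sigma\to0$, and then let $\bar\rho\downarrow\rho$. This gives (11). ∎

## IV. Cost identification under non-quadratic costs

As in [5], we observe $n$ independent trajectories with exact states and noisy inputs $u_t+\nu_t$. The $\nu_t$ are centered and sub-Gaussian with parameter at most $b$. They are independent of each other and of the trajectory. The dynamics and the process noise covariance are known.

**Problem 2.** Identify $\theta=\{Q^i_{t+1},l^i_{t+1},R^i_t\}_{i,t}$ from equilibrium trajectories of the true game.

The method of [5] begins with an affine least-squares fit of inputs to states. We call the limit of the fitted slope as $n\to\infty$ the *regression slope*. The following lemma is proved in Appendix D.

**Lemma 5.** Let Assumption 1 hold and $\max_t\|v_t\|_{C^2(\mathcal X)}\le\eta\le c$. Let $\tilde z_t$ be the noise-free trajectory of $\gamma$ from $\tilde z_0=0$. For $t\le1/\sigma$, the probability of an exit by time $t$ is at most $Ce^{-c/\sigma^2}$, and

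$$|\tilde z_t|\le C\eta,\qquad \mathbb E|z_t-\tilde z_t|^q\le C_q\sigma^q\ \ (q\ge1),\qquad \operatorname{Cov}(z_t)\succeq c\sigma^2I.$$

The regression slope at time $t$ is $D\gamma_t(\tilde z_t)+\mathcal O(\sigma)$.

By Theorem 1, the regression slope is $-K_t+\mathcal O(\sigma)$ whenever $C^T\Gamma_T(\bar\rho,\sigma)\epsilon\le c\sigma^2$. We next show that, when $\lambda$ is real and dominant, the leading exponent in this requirement cannot be improved.

### A. Spurious time-varying costs

**Theorem 3.** Let Assumptions 1 and 2 hold with real $\lambda$, and fix $m\ge1$. There are $\eta_0,c>0$ with the following property. Let $m<s\le T$ and $\sigma\le c|\lambda|^s$. Choose any symmetric matrices $Q'^i_t$, $t\in[m]$, with

$$\eta:=\max_{i,t}|Q'^i_t-Q^i|\le\eta_0.$$

Let $K'_t$ be the Nash gains of the LQG game obtained by substituting these weights into the model.

Then there is a real-analytic error $g$, supported at time $s$ only, with

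$$\|g_s\|_{C^k(\mathcal X)}\le C_k^{\,s}\,|\lambda|^{s^2/2}\,\eta\qquad\text{for every }k,\tag{14}$$

such that the true game with the original weights $Q^i$ satisfies the following.

1. It has a unique equilibrium, and $\max_t\|v_t\|_{C^2(\mathcal X)}\le C\eta$.
2. $D\gamma_t(\tilde z_t)=-K'_t$ for all $t\in[m]^-$.
3. Its regression slope is $-K'_t+\mathcal O(\sigma)$ for all $t\in[m]^-$.

The constants do not depend on $s$.

For a given $\sigma$, take $T=s$ as large as the theorem permits. The running costs are then exactly quadratic and constant. Only the terminal cost is changed, by at most

$$\exp\Big(-\frac{L^2}{2\log(1/|\lambda|)}+\mathcal O(L)\Big)$$

in each $C^k$ norm. Yet the gains move by an amount independent of $\sigma$, according to a schedule of our choice. More demonstrations do not remove this bias.

The theorem also bears on the approximation error discussed in [7]. A quadratic expansion of this game along any trajectory in $\mathcal X$ has coefficients within $C\|g_s\|_{C^2}$ of the model. The Riccati step is locally Lipschitz, so the gains of that expansion tend to $K$ as $s\to\infty$, while the true gains remain $K'_t$. Hence the error of the expansion admits no bound of the form $C^T\sigma^{-q}\|g\|_{C^k}^{a}$ with fixed $q$, $k$ and $a>0$.

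*Proof.* The game coincides with the model after time $s$, so we may take $T=s$. Write $\Lambda=|\lambda|$.

*Step 1: a linear solution with a prescribed Taylor polynomial.* Choose $\vartheta$ as in Lemma 4(d) with $d=m+1$, and take $\alpha=1$. Then $J:=J_{m+1}$ maps $\mathfrak E$ onto the polynomials of degree at most $m+1$. Fix a linear right inverse $J^+$.

Put $\omega_t=\mathrm i\Omega\lambda^{m-t}$ for $t\le s$. If $c$ is small, then $|\omega_s|\le1/\sigma$. Given $a_s\in\mathfrak E$, define

$$a_{t-1}=\omega_t\mu_{\omega_t}\mathcal K_{\omega_t}a_t,\qquad \bar W_t=\mathrm{Re}(a_te_{\omega_t})\quad\text{on }\mathbb R^{n_x}.$$

Each $\bar W_t$ has an entire extension, and $\bar W_{t-1}=\mathcal L\mathcal G\bar W_t$. By Lemma 4(b), the linear map $a_s\mapsto\Pi a_m$ is injective. It is therefore a bijection of $\mathfrak E$.

Let $p$ be a real $\mathbb R^N$-valued polynomial of degree at most $m+1$, with coefficient norm $|p|$. Choose $a_s$ so that $\Pi a_m=J^+J(pe_{-\omega_m})$. Then $J\bar W_m=p$. For $t\ge m$, Lemma 4(b) gives $\|a_t\|\le C^t|p|\prod_{j=m+1}^t|\omega_j|^{-1}$. The remaining $m$ steps are uniformly bounded. Hence

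$$\|a_t\|\le C^{t+1}\Lambda^{t^2/2}|p|,\qquad 0\le t\le s.\tag{15}$$

We set $g_s=\bar W_s$.

*Step 2: the nonlinear correction.* Apply Lemma 3 with $\bar f_t=\mathcal S\bar W_{t+1}$ and $h_\tau=h_*\Lambda^\tau$. Since $\Lambda<\bar\rho$, we have

$$h_{t,\tau}=h_*\Lambda^\tau\bar\rho^{\,t-\tau}\le h_t.$$

Put $\hat h_t=h_{\max\{t-1,0\}}$. The frequencies are imaginary, $\xi$ is real, and $|\omega_{t+1}|\hat h_t\le C$. Thus (15), Lemma 1(b) and Cauchy's estimates give

$$[\bar f_t]_{\hat h_t}+\|\bar f_t\|_{C^3(\beta_1\mathcal X)}\le C^{t+1}\Lambda^{t^2/2}|p|.\tag{16}$$

The right side is $\mathcal O(|p|)$, uniformly in $t$.

We have $r_{s-1}=0$. For $\tau<s-1$,

$$r_\tau=\mathcal S\big[(\mathcal B-\mathcal L)\bar f_{\tau+1}+\mathcal L(\mathcal S-\mathcal G)\bar W_{\tau+2}\big].$$

By (8), (16) and Lemma 1,

$$\|r_\tau\|_{h_\tau}\le C^{\tau+1}\Lambda^{\tau^2}|p|^2+Ce^{-c/\sigma^2}|p|.$$

Each factor $C_1/h_{q,\tau}$ is at least one, so

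$$\prod_{q=t+1}^{\tau}\frac{C_1}{h_{q,\tau}}\le\prod_{j=0}^{\tau-1}\frac{C_1\bar\rho^{\,j}}{h_*\Lambda^\tau}\le C^\tau\Lambda^{-\tau^2}\bar\rho^{\,\tau^2/2}.$$

The factor $\Lambda^{\tau^2}$ in the quadratic residual cancels the factor $\Lambda^{-\tau^2}$. Using $s=\mathcal O(\log(1/\sigma))$, we obtain

$$\sum_{\tau\ge t}\frac{\epsilon_{t,\tau}}{h_{t,\tau}^{3}}\le|p|^2\sum_{\tau\ge0}C^{\tau+1}\bar\rho^{\,\tau^2/2}+C^s\Lambda^{-s^2}e^{-c/\sigma^2}|p|\le C|p|(|p|+\sigma).$$

For $|p|$ below a fixed constant, Lemma 3 therefore gives a unique equilibrium, with

$$\|f_t-\bar f_t\|_{C^3(\beta_1\mathcal X)}\le C|p|(|p|+\sigma).\tag{17}$$

By (7), (16) and (17), we have $\|v_t\|_{C^2(\mathcal X)}\le C|p|$. Consequently $|\tilde z_t|\le C|p|$.

*Step 3: the Hessians on the window.* Define

$$\Psi(p)=\big(D^2f_{t-1}(\tilde z_t)\big)_{t\in[m]},\qquad \Xi p=\big(D^2(\mathcal L^{m-t}p)(0)\big)_{t\in[m]}.$$

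The map $\Psi$ is continuous, by (9) on the narrowest tube and by (4). For $t\le m$ the frequencies are fixed, so $\mu_{\omega_t}G_{\omega_t}=I+\mathcal O(\sigma)$. Also, $D^2(\mathcal L^{m-t}\bar W_m)(0)$ depends only on $J\bar W_m=p$. Together with (16), (17) and Lemma 1(c), this gives

$$|\Psi(p)-\Xi p|\le C|p|(|p|+\sigma).\tag{18}$$

We claim that $\Xi$ maps onto the $mN$-tuples of symmetric matrices. If $p$ is homogeneous of degree $d$, then $\mathcal Lp$ has components of degrees $d$ and $d-1$ only. The latter is

$$\mathcal L_0p(z)=(H(0,\nabla)p)(Fz).$$

In orthonormal coordinates with $z_1=\xi^\top z$, the operator $H(0,\nabla)$ is $H(0,\xi)\partial_1$ plus derivatives in the other variables. Since $H(0,\xi)$ is invertible, the equation $H(0,\nabla)p=q$ can be solved for any homogeneous $q$ by matching successive powers of $z_1$. Since $F$ is invertible, $\mathcal L_0$ maps degree $d$ onto degree $d-1$.

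Now $(\Xi p)_t$ involves only the components of $p$ of degree at most $m-t+2$. The highest of them enters through the surjective map $\mathcal L_0^{m-t}$. Solving in the order $t=m,\dots,1$ proves the claim.

*Step 4: exact matching.* Let $P'^i_t$ be the Riccati matrices of the game with weights $Q'$. Put $Y=(2(P'^i_t-P^i))_{i\in[N],t\in[m]}$, so that $|Y|\le C\eta$. Let $\Xi^+$ be a right inverse of $\Xi$. By (18), for small $\eta_0$ and $c$, the map

$$y\mapsto Y+y-\Psi(\Xi^+y)$$

sends the ball $|y|\le2|Y|$ into itself. Brouwer's theorem gives $p$ with $\Psi(p)=Y$ and $|p|\le C\eta$. This proves item 1, and (14) follows from (15) and $|\omega_s|\le C^s$.

For $t\in[m]^-$, player $i$'s expected continuation cost now has Hessian $2P'^i_{t+1}$ at $\tilde z_{t+1}$. Differentiating her first-order condition gives

$$R^iD\gamma^i_t(\tilde z_t)+B^{i\top}P'^i_{t+1}\big(A+BD\gamma_t(\tilde z_t)\big)=0,\qquad i\in[N].$$

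For small $\eta_0$, the unique solution of this system is $-K'_t$. This proves item 2. Item 3 follows from Lemma 5. ∎

### B. Finite-sample error bound for a moment estimator

The bias in Theorem 3 arises because the fitted affine policies discard the curvature of the opponents' responses. We avoid this by testing optimality on the observed trajectories. The device is the likelihood-ratio gradient [14], which has been used for single-agent reward identification in [15]. Related optimality conditions for games appear in [16].

For a candidate $\theta'$, let $\mathcal J^i_t(\theta')$ be player $i$'s realized cost of the states and inputs with time index greater than $t$. Define

$$\psi^i_t(\theta')=2R'^i_tu^i_t+\sigma^{-2}B^{i\top}_t\Sigma_t^{-1}(x_{t+1}-A_tx_t-B_tu_t)\,\mathcal J^i_t(\theta'),$$

and the linear map

$$M\theta'=\big(\mathbb E\,\psi^i_t(\theta'),\ \sigma^{-2}\operatorname{Cov}(\psi^i_t(\theta'),x_t)\big)_{i,t}.$$

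Collections indexed by $(i,t)$ carry the maximum norm. Let $\widehat M$ be the same map, computed with sample means, sample covariances and the noisy inputs. Given a compact parameter set $\Theta$, choose

$$\widehat\theta\in\arg\min_{\theta'\in\Theta}|\widehat M\theta'|.\tag{19}$$

This is a convex program when $\Theta$ is convex.

Let $U^i_t(y;\theta')$ be the expectation of $\mathcal J^i_t(\theta')$ when $z_{t+1}$ has mean $y$ and play continues under $\gamma$. It also depends on whether an exit has occurred by time $t$. Differentiating the Gaussian density gives

$$\mathbb E[\psi^i_t(\theta')\mid z_0,\dots,z_t]=2R'^i_tu^i_t+B^{i\top}_t\nabla U^i_t(y_t;\theta'),\tag{20}$$

where $y_t$ is the conditional mean of $z_{t+1}$.

Under $\gamma^*$, the right side of (20) is affine in $z_t$. Let $M^*\theta'$ collect its intercepts and slopes. The equation $M^*\theta'=0$ expresses the first-order conditions behind the null-space characterization in [5]. That null space is nontrivial, so some restriction on $\Theta$ is needed even when $g=0$.

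**Assumption 3.** We have $\theta\in\Theta\subseteq\{|\theta'|\le b\}$. There is $\varsigma\in(0,1]$ such that $|M^*(\theta'-\theta)|\ge\varsigma|\theta'-\theta|$ for all $\theta'\in\Theta$.

**Theorem 4.** Let Assumptions 1 and 3 hold, and let $T\le1/\sigma$. Suppose that the data come from an equilibrium of a true game with $\max_t\sup_{\mathcal X}|g_t|\le\epsilon$ and $\max_t\|v_t\|_{C^2(\mathcal X)}\le\eta$, where $\eta+\sigma\le c\varsigma$. Then, with probability at least $1-\delta$,

$$|\widehat\theta-\theta|\le\frac C\varsigma\Big(\frac{T\epsilon}{\sigma^2}+\frac{T^2}{\delta\sigma^3\sqrt n}\Big).$$

The policy error $\eta$ does not appear in the bound. For small fixed $\eta$, the games of Theorem 3 meet the policy hypothesis. In those games, with $T=s$ maximal, the first term is smaller than every power of $\sigma$.

*Proof.* The contribution of $g$ to a continuation cost is the Gaussian average of a function bounded by $T\epsilon$. Its gradient is therefore at most $CT\epsilon/\sigma$. By the true first-order conditions, the same bound holds for (20) at $\theta'=\theta$. Lemma 5 then gives $|M\theta|\le CT\epsilon/\sigma^2$.

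Appendix D shows that, for every $\theta'$,

$$|M\theta'|\ge c|M^*\theta'|-C(\eta+\sigma)|\theta'|.\tag{21}$$

Thus $|M(\widehat\theta-\theta)|\ge c\varsigma|\widehat\theta-\theta|$.

Input noise does not change $M$. Indeed, $\mathcal J^i_t$ does not involve $\nu_t$. Averaging over all observation noises therefore changes $\psi^i_t$ only by a deterministic matrix times $w_t$, which is centered and independent of $x_t$.

The matrix $\widehat M$ has $\mathcal O(T^2)$ entries. Each is either a sample mean of a variable with $L^4$ norm $\mathcal O(\sigma^{-2})$, or $\sigma^{-2}$ times its sample covariance with a coordinate of $z_t-\tilde z_t$. By Lemma 5, each entry has expected absolute error at most $C\sigma^{-3}n^{-1/2}$. Markov's inequality gives

$$\|\widehat M-M\|\le\frac{CT^2}{\delta\sigma^3\sqrt n}$$

with probability at least $1-\delta$. Finally, (19) implies $|M(\widehat\theta-\theta)|\le2|M\theta|+2b\|\widehat M-M\|$. ∎

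## V. Case study

Consider two agents with scalar positions, $A=B=\Sigma=I_2$ and $R^i=1$. With $j$ denoting the other agent, let agent $i$ have

$$\text{running state cost }\ \tfrac12(x^i)^2+x^j,\qquad \text{terminal cost }\ (x^i)^2+2x^j.$$

This model is stationary, with $\bar x=0$, $u^i=-x^i/2$, $F=I/2$ and $\Phi=2I$. The linear terms have no effect on its equilibrium, so the agents appear not to interact. They do enter $E$, however, and

$$(\mathcal Lf)^i(z)=f^i(z/2)-\tfrac12(\partial_jf^j)(z/2).$$

Assumption 2 holds with $\lambda=\rho=1/2$ and $\xi=(1,1)^\top/\sqrt2$.

Give both agents an error proportional to $\cos(\omega(z^1+z^2))$. One application of $\mathcal L\mathcal G$ halves the frequency and multiplies the amplitude by $e^{-\sigma^2\omega^2}\sqrt{1+\omega^2/4}$. For $\sigma=2^{-10}$ and $\omega=2^{10}$, ten steps of this linearized recursion amplify the error by more than

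$$e^{-4/3}\,2^{9+8+\dots+0}>2^{43}.$$

Without the linear terms, the amplitude would decrease.

Now let $\Theta$ leave each agent's weight on her own position free at every time, within a bounded positive interval, and fix all other parameters. Under $\gamma^*$, a change $\Delta Q_t$ in this weight changes the corresponding cost-to-go coefficient by $\Delta P_t=\Delta Q_t+\Delta P_{t+1}/4$. The slope in (20) changes by $\Delta P_{t+1}$. Assumption 3 therefore holds with $\varsigma=4/5$ for every $T$.

Apply Theorem 3 with a schedule $Q'_t$ of these weights sufficiently near $1/2$. Within $\Theta$, the gains $K'_0,\dots,K'_{m-1}$ determine $Q'_1,\dots,Q'_{m-1}$. Solving for the weights from the regression slopes therefore returns this schedule up to $\mathcal O(\sigma)$. In contrast, (19) returns the true constant weight $1/2$, up to the error in Theorem 4.

## VI. Conclusion

We determined the leading exponent of the sensitivity of generic stable stationary LQG games to non-quadratic costs, for the horizons in Theorem 2. When a dominant eigenvalue is real, an error at the corresponding threshold can imitate any nearby time-varying state weights on an initial window. Under the hypotheses of Theorem 4, a moment estimator recovers the true weights from the same data.

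The lower bounds are worst-case results, attained by errors that oscillate at the scale of the noise. Theorem 1 gives better bounds for errors that vary more slowly. We have not determined the exponential rate in $T$ for longer horizons, nor extended Theorem 3 to non-real eigenvalues.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* The density $\phi$ of $\sigma w$ is entire. For real $p,q$,

$$|\phi(p+\mathrm iq)|=\phi(p)\exp\big(q^\top\Sigma^{-1}q/(2\sigma^2)\big).$$

This proves (a).

Choose $h_*$ so small that $q^\top\Sigma^{-1}q\le\frac12p^\top\Sigma^{-1}p$ whenever $|p|\ge\beta_3-\beta_2$ and $|q|\le h_*$. For such $p,q$,

$$|\phi(p+\mathrm iq)|\le C\sigma^{-n_x}e^{-c|p|^2/\sigma^2}.$$

Integration proves (c).

For (b), fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $\beta_3\mathcal X$ and compactly supported in $\mathcal X$. Let $y=p+\mathrm iq\in\beta_2\mathcal T_h$. Cauchy's theorem, applied on each line parallel to $q$, gives

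$$\mathcal SW(y)=\int_{\mathcal X}W\big(x+\mathrm i\chi(x)q\big)\,\phi\big(x-p-\mathrm i(1-\chi(x))q\big)\,\big(1+\mathrm iq^\top\nabla\chi(x)\big)\,dx.$$

On $\beta_3\mathcal X$, the argument of $\phi$ is real. Elsewhere, the preceding tail bound applies. The integral is thus at most $C\sup_{\mathcal T_h}|W|$ in norm. ∎

*Proof of Lemma 2.* Fix $r>0$ with $br<\beta_1-\beta_0$. For $z\in\mathcal T_{h/\bar\rho}$, we have $Fz\in\beta_0\mathcal T_h$. Hence $Fz+Bv\in\beta_1\mathcal T_h$ on the closed convex set

$$\{v:|\mathrm{Re}\,v|\le r,\ |\mathrm{Im}\,v|\le rh\}.$$

On this set, consider the map $v\mapsto-\frac12\Phi^{-1}(\mathcal Df)(Fz+Bv)$. Its values and its Lipschitz constant are at most $Cc_0$. Its imaginary part is at most $Cc_0h$, because $f$ is real on real points and $|D^2f|\le c_0$. For small $c_0$, it is a contraction of the set into itself.

The fixed point $v(z)$ solves (4). As a uniform limit of the iterates from zero, it is holomorphic in $z$ and real for real $z$. The contraction property and Cauchy's estimates give

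$$|v|\le C[f]_h,\qquad |v-\tilde v|\le Ch^{-1}\|f-\tilde f\|_h,\qquad |v-\mathcal Vf|\le C[f]_h^2.$$

Substitution in (3) proves (8). Equation (4) and its first two derivatives in $z$ give (7).

It remains to check global optimality and uniqueness for real $z$. Up to a term independent of $v^i$, the cost (3) equals

$$(\Phi v)_i^\top\Phi_{ii}^{-1}(\Phi v)_i+f^i(Fz+Bv).$$

Since $f$ is continuous and $|f|\le c_0$, best responses exist, and each satisfies $|(\Phi v)_i|\le C\sqrt{c_0}$. Every equilibrium therefore has $|v|\le C\sqrt{c_0}<r$. It satisfies (4), so it equals the fixed point.

Conversely, fix the opponents' inputs at the fixed point. Any best response of player $i$ gives a profile of norm at most $C\sqrt{c_0}<r$. On that ball her cost is strictly convex in $v^i$, and the fixed point is stationary. It is therefore her best response. ∎

*Proof of Lemma 3.* For $I\subseteq[T]^-$, consider the recursion

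$$f^I_t=\bar f_t+\mathcal S_t\big(\mathcal B_{t+1}f^I_{t+1}-\mathcal B_{t+1}\bar f_{t+1}\big)+\mathbf 1_{t\in I}\,r_t.$$

For $I=\emptyset$, its solution is $\bar f$. For $I=[T]^-$, it is (5).

Add the indices one at a time, in order of decreasing $\bar\rho^{-\tau}h_\tau$. We claim that adding $\tau$ changes $f^I_t$ only for $t\le\tau$, and by a function $d_{t,\tau}$ with the stated bound.

At $t=\tau$, the change is $r_\tau$. Suppose that the claim holds at some $t\le\tau$. By the chosen order, every earlier increment at time $t$ is holomorphic on a tube at least as wide as $h_{t,\tau}$. By Cauchy's estimates, both $f^I_t$ and $f^I_t+d_{t,\tau}$ satisfy

$$[\,\cdot\,]_{h_{t,\tau}}\le\frac{c_0}2+C\sum_{\tau'\ge t}\epsilon_{t,\tau'}h_{t,\tau'}^{-2}\le c_0,$$

provided $c_1$ is small. The next backward step is thus well defined, and (9) proves the claim at $t-1$.

Once all indices are added, every $f_t$ satisfies the hypothesis of Lemma 2 on the narrowest tube. Backward induction gives existence and uniqueness of the equilibrium. ∎

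## Appendix B. Proof of Lemma 4

(a) On $\mathfrak A$, differentiation in a direction $q$ has norm at most $|q|$. Hence translation by $q$ differs from the identity by at most $e^{|q|}-1$.

On homogeneous polynomials of degree $d$, composition with $F$ has norm at most $\rho^d$. Multiplication by a fixed affine function has norm at most $C(d+1)$. Thus $\mathcal L$ is bounded. The restriction of $\mathcal K$ to functions vanishing to order $d$ has norm tending to zero as $d\to\infty$, so $\mathcal K$ is compact.

Completing the square gives

$$\mathcal G(ae^{\zeta^\top z})(y)=e^{\zeta^\top y+\sigma^2\zeta^\top\Sigma\zeta/2}\,\mathbb E\,a(y+\sigma w+\sigma^2\Sigma\zeta).\tag{22}$$

This holds for real $\zeta$, and then for complex $\zeta$ by analytic continuation. For $\zeta=\omega\xi$, the expectation defines $G_\omega$, and

$$\|G_\omega-I\|\le\mathbb E\,e^{C\sigma(1+|w|)}-1\le C\sigma.$$

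The product rule and $\xi^\top F=\lambda\xi^\top$ give (12).

(b) We use the standard invariant-cone argument. By the spectral radius formula, there are $\vartheta_-<\vartheta<\vartheta_+$ and an equivalent norm such that $\|\mathcal Ka\|_*\ge\vartheta_+\|a\|_*$ on $\mathfrak E$ and $\|\mathcal Ka\|_*\le\vartheta_-\|a\|_*$ on $\ker\Pi$. By (a), $\|\mathcal K_\omega-\mathcal K\|\le C/\Omega$. For $a\in\mathcal C_\alpha$, we get

$$\|\Pi\mathcal K_\omega a\|_*\ge(\vartheta_+-C/\Omega)\|\Pi a\|_*,$$

$$\|(I-\Pi)\mathcal K_\omega a\|_*\le(\alpha\vartheta_-+C/\Omega)\|\Pi a\|_*.$$

Both assertions follow for large $\Omega$.

(c) Let $r_H>0$ be the spectral radius of $H_0=H(0,\xi)$, and take an admissible $\vartheta\in(\rho r_H,r_H)$. Since $(\mathcal K^ja)(0)=H_0^ja(0)$, the spectral radius of $\mathcal K$ is at least $r_H$. Hence $\mathfrak E\ne\{0\}$.

The subspace $\{a\in\mathfrak E:a(0)=0\}$ is invariant under $\mathcal K$. If it were nonzero, it would contain an eigenfunction with an eigenvalue $\mu$ of modulus above $\vartheta$. Its lowest nonzero homogeneous component $a_d$ would have $d\ge1$ and satisfy $H_0a_d(Fz)=\mu a_d(z)$. Iterating gives $|\mu|\le r_H\rho^d<\vartheta$, a contradiction.

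(d) We have $J_d\mathcal K=\mathcal K^{(d)}J_d$, where $\mathcal K^{(d)}$ acts on the polynomials of degree at most $d$. This operator is block triangular, with invertible diagonal blocks $a_j\mapsto H_0\,a_j\circ F$. Take an admissible $\vartheta$ below the moduli of all its eigenvalues. For $a\in\ker\Pi$,

$$J_da=(\mathcal K^{(d)})^{-j}J_d\mathcal K^ja\longrightarrow0\quad\text{as }j\to\infty.$$

Hence $J_d=J_d\Pi$. ∎

## Appendix C. Proof of Proposition 1

Discard the null set of games for which $I-A$ or some $R^i$ is singular. Parametrize a stationary solution by $(F,B,R,P,p)$, where $p^i=\nabla Z^i(\bar x)$. The first-order and stationarity conditions recover the game through

$$K^i=(R^i)^{-1}B^{i\top}P^iF,\qquad \bar u^i=-\tfrac12(R^i)^{-1}B^{i\top}p^i,$$

$$A=F+BK,\qquad \bar x=(I-A)^{-1}B\bar u,$$

$$Q^i=P^i-F^\top P^iF-K^{i\top}R^iK^i,$$

$$l^i=p^i-F^\top p^i-2Q^i\bar x+2K^{i\top}R^i\bar u^i.$$

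This is a rational map between spaces of equal dimension, so it maps null sets to null sets. It suffices to show that the exceptional parameters $(F,B,R,P,p)$ form a null set.

The homogeneous polynomial $\xi\mapsto\det H(0,\xi)$ has coefficients rational in $(B,R,P,p)$ and independent of $F$. Take $R^i=I$ and $P^i=0$. Let $\xi$, every $p^i$ and the first column of every $B^i$ equal the first basis vector, with all other columns zero. Then

$$H(0,\xi)=-\tfrac12(\mathbf 1\mathbf 1^\top-I),$$

which is invertible for $N\ge2$. The polynomial is therefore nonzero for almost every $(B,R,P,p)$. Fix such a choice.

Almost every $F$ has simple nonzero eigenvalues. For such an $F$, the left eigenvectors of $S^{-1}FS$ are $S^\top\xi$, where $\xi$ ranges over the finitely many left eigendirections of $F$. Each polynomial $S\mapsto\det H(0,S^\top\xi)$ is nonzero on complex matrices. It therefore vanishes only on a null set of real matrices.

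By Fubini's theorem, there is an invertible real $S$ such that $S^{-1}FS$ is nonexceptional for almost every $F$. Conjugation by $S$ preserves null sets, which completes the proof. ∎

## Appendix D. Proof of Lemma 5 and supplementary proof of Theorem 4

*Proof of Lemma 5.* The recursion $\tilde z_{t+1}=F_t\tilde z_t+B_tv_t(\tilde z_t)$ gives $|\tilde z_t|\le C\eta$. Let $\mathcal E_t$ be the event of an exit by time $t$. Then

$$|z_{t+1}-\tilde z_{t+1}|\le(\rho+C\eta)|z_t-\tilde z_t|+\sigma|w_t|+C\eta\mathbf 1_{\mathcal E_t}.$$

For small $\eta$, the first coefficient is bounded away from one. A first exit by time $t$ thus requires $\sigma|w_j|\ge c$ for some $-1\le j<t$. A union bound gives the exit estimate, and Minkowski's inequality gives the moment bounds. The covariance bound follows from the independent term $\sigma w_{t-1}$ in $z_t$.

By Taylor's theorem and these estimates,

$$u_t-\gamma_t(\tilde z_t)-D\gamma_t(\tilde z_t)(z_t-\tilde z_t)$$

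has $L^2$ norm $\mathcal O(\sigma^2)$. Its covariance with $z_t$ is $\mathcal O(\sigma^3)$. Multiplication by $\operatorname{Cov}(z_t)^{-1}$ gives the slope estimate. Independent centered input noise does not change the slope. ∎

*Proof of (21).* By homogeneity, let $|\theta'|=1$, and fix a player. Let $U^*_t$ denote $U^i_t(\cdot;\theta')$ under $\gamma^*$. Since $|F_t|\le\rho$, its gradient on $\mathcal X$ and its constant Hessian are bounded by geometric series, uniformly in $T$.

For $z\in\mathcal X$ before exit, let $Y_t(z)$ be the expected $\theta'$-cost from time $t$ under $\gamma$, minus that under $\gamma^*$. Then $Y_T=0$ and

$$Y_t(z)=k_t(z)+(\mathcal S_tY_{t+1})\big(F_tz+B_tv_t(z)\big),\qquad \|k_t\|_{C^2(\mathcal X)}\le C\eta.$$

Here $k_t$ is the change that $v_t$ causes in the current input cost and in $U^*_t$. In particular, $|Y_t|\le CT\eta$.

Split $\mathbf 1_{\mathcal X}Y=\chi Y+(\mathbf 1_{\mathcal X}-\chi)Y$, using the cutoff from Appendix A. Differentiate the first term under the expectation, and apply Lemma 1(c) to the second. For $k=1,2$, this gives

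$$\sup_{\beta_1\mathcal X}|D^k\mathcal SY|\le\sup_{\mathcal X}|D^kY|+Ce^{-c/\sigma^2}\|Y\|_{C^2(\mathcal X)}.$$

Put $d_k=\max_t\sup_{\mathcal X}|D^kY_t|$ and $\Delta=Ce^{-c/\sigma^2}(d_0+d_1+d_2)$. The chain rule yields

$$d_1\le C\eta+(\rho+C\eta)d_1+\Delta,\qquad d_2\le C\eta+(\rho+C\eta)^2d_2+C\eta d_1+\Delta.$$

Since $T\le1/\sigma$ and $\eta,\sigma$ are small, we get $d_1+d_2\le C\eta$.

Consequently, the right side of (20) equals its affine expression under $\gamma^*$, plus a term

$$\mathbf 1_{\mathcal E_t^c}\,\varphi_t(z_t),\qquad \|\varphi_t\|_{C^1(\mathcal X)}\le C\eta.$$

By Lemma 5, this term differs from the constant $\varphi_t(\tilde z_t)$ by $\mathcal O(\eta\sigma)$ in $L^2$.

The mean of $\psi^i_t(\theta')$ is therefore the intercept in $M^*\theta'$, up to $\mathcal O(\eta+\sigma)$. Its normalized covariance with $x_t$ is the slope in $M^*\theta'$ times $\sigma^{-2}\operatorname{Cov}(z_t)$, up to $\mathcal O(\eta)$. Since $\sigma^{-2}\operatorname{Cov}(z_t)\succeq cI$, inequality (21) follows. ∎
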